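\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\R{{\mathbb R}}
\def\s{\sigma}
\def\E{\mathcal{E}}
\def\D{\mathcal{D}}
\def\A{\mathbb{A}}
\def\P{\mathbb{P}}
\def\EE{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{An elementary proof of the trace norm asymptotics for random band circulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof, with smaller constants, of Koshkin's estimate for the expected trace norm of a random symmetric band circulant generated by independent identically distributed entries with finite third moment. One Stein identity for the absolute value controls the mean, the variance and the non-Gaussian part of each eigenvalue. The average over the spectrum is then estimated by orthogonality and geometric series. For bounded entries we also deduce a large deviation bound from an inequality of Maurey.
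\end{abstract}

\section{Introduction}\label{S0}

Gutman's energy of a graph is the trace norm of its adjacency matrix, see \cite{LSG}. Nikiforov \cite{Nik} obtained its typical size for large graphs from the semicircle law. Circulants behave differently, because each of their eigenvalues is a linear form in the entries. For symmetric circulants with centered random entries the limit spectral law is Gaussian, as shown by Bose and Mitra \cite{BM}, and by Kargin \cite{Karg} in the band case.

Adjacency matrices do not have centered entries. Koshkin \cite{Kos} allowed arbitrary means and, assuming a finite third moment, proved that the expected energy of an $n\times n$ symmetric circulant of band width $b<n/2$, divided by $n\sqrt b$, lies within an explicit $O(\ln b/\sqrt b)$ of $2\s/\sqrt\pi$. Here $\s^2$ is the variance of the entries. His proof uses the non-uniform Berry--Esseen inequality and a quoted bound for the Lebesgue constants. It also compares Riemann sums with integrals twice, and for that it bounds the total variation of the Dirichlet kernel by counting its extrema.

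We prove the same estimate without any of these tools. Every eigenvalue is compared with one and the same Gaussian variable, and the errors in the mean and in the variance come out of the identity that makes the comparison. All averages are kept on the $n$-th roots of unity. There the variance error needs only orthogonality, and the Dirichlet kernel can be summed one arch at a time as a geometric series. The proof of the main theorem quotes nothing beyond calculus and the classical inequalities of Cauchy--Schwarz and H\"older.

The techniques have well-known sources. The probabilistic step is Stein's leave-one-out argument \cite{St}, see \cite{Ross} for an exposition and Goldstein \cite{Gol} for sharper bounds for standardized sums and general Lipschitz test functions. The explicit solution of Stein's equation for $|x|$ appears, written through the Mills ratio, in Yu \cite[2.2]{Yu}. Angst and Poly \cite[2.1]{AP} apply Stein's method to centered random trigonometric polynomials, with smooth test functions and a uniform point of the circle, and they also control the variance by Cauchy--Schwarz. Splitting at the zeros of the kernel is the classical way to estimate Lebesgue constants \cite[Ch.~II]{Zyg}; for their discrete versions see \cite{Gri,AK}. Our contribution is an arrangement of these ideas that gives Koshkin's inequality in full by a short direct argument.

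Section \ref{S1} states the results, and Section \ref{S2} checks that they contain those of \cite{Kos}. Section \ref{S3} reduces the main theorem to two lemmas, which are proved in Sections \ref{S4} and \ref{S5}. Section \ref{S6} treats large deviations and Section \ref{S7} collects some consequences.

\section{Preliminaries and main results}\label{S1}

Throughout, $n$ and $b$ are integers with $1\leq b<n/2$, and $m:=2b+1\leq n$.

\begin{definition}
For independent identically distributed real random variables $\xi_1,\dots,\xi_b$, let $\A_{n,b}$ be the $n\times n$ circulant with first row
$$(0,\xi_1,\dots,\xi_b,0,\dots,0,\xi_b,\dots,\xi_1).$$
Its {\sl energy} $\E(\A_{n,b})$, or trace norm, is the sum of the absolute values of its eigenvalues.
\end{definition}

Put $\theta_r:=2\pi r/n$ and $\av{g}:=\frac1n\sum_{r=0}^{n-1}g(\theta_r)$. For an integer $k$ the average $\av{e^{ik\theta}}$ is $1$ if $n$ divides $k$ and $0$ otherwise; we refer to this as orthogonality. The vectors $(e^{ij\theta_r})_{j=0}^{n-1}$ form an eigenbasis of $\A_{n,b}$, whence
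\begin{equation}\label{Eigen}
\frac1n\,\E(\A_{n,b})=\av{|\lambda|},\qquad
\lambda(\theta):=2\sum_{k=1}^b\xi_k\cos k\theta .
\end{equation}

\begin{theorem}\label{Main}
Suppose that $\xi_k$ have mean $a$, variance $\s^2>0$ and $\mu_3:=\EE|\xi_k-a|^3<\infty$. Then for all $1\leq b<n/2$
\begin{equation}\label{MainEst}
\left|\frac{\EE\E(\A_{n,b})}{n\sqrt b}-\frac{2\s}{\sqrt\pi}\right|
\leq\frac1{\sqrt b}\left(\frac{3\mu_3}{\s^2}+\sqrt2\,\s+|a|\,(1+K_{n,b})\right),
\end{equation}
where
$$K_{n,b}:=\Big(1+\frac mn\Big)\Big(3+\frac4{\pi^2}\ln b\Big)\leq6+\ln b.$$
\end{theorem}

The second result is a supplement and plays no part in the proof of the first. Like its counterpart in \cite{Kos}, it rests on a quoted concentration inequality.

\begin{theorem}\label{Dev}
If $\xi_k$ take values in $[0,R]$, $R>0$, then for all $\delta\geq0$
$$
\P\left\{\frac{|\E(\A_{n,b})-\EE\E(\A_{n,b})|}{n\sqrt b}\geq\delta\right\}
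\leq2\,e^{-\frac{b\,\delta^2}{8R^2}} .
$$
\end{theorem}

\section{Comparison of estimates}\label{S2}

Theorem 1 of \cite{Kos} bounds the left side of \eqref{MainEst} by
\begin{multline}\label{KosEst}
\frac{8\pi C_1}{3\sqrt3}\,\frac{\mu_3}{\s^2\sqrt b}
+\frac4{\sqrt b}\Big(|a|+\frac\s{\sqrt{\pi b}}\Big)\Big(1+\frac{\ln b}{\pi^2}\Big)\\
+\frac2{n\sqrt b}\Big(|a|+\frac{2\s}{\sqrt{\pi b}}\Big)\big(1+m(1+\gamma+\ln b)\big),
\end{multline}
where $\gamma$ is Euler's constant and $C_1<31.954$. Since $\s^3\leq\mu_3$, $3+\sqrt2<4.5<\frac{8\pi}{3\sqrt3}$ and $\gamma>\frac12$, we have
$$
\frac{3\mu_3}{\s^2}+\sqrt2\,\s\leq\frac{8\pi}{3\sqrt3}\,\frac{\mu_3}{\s^2},\qquad
1+K_{n,b}\leq4\Big(1+\frac{\ln b}{\pi^2}\Big)+\frac{2m}n(1+\gamma+\ln b).
$$
So Theorem \ref{Main} gives \eqref{KosEst} with $C_1=1$, even after the terms containing $\s/\sqrt{\pi b}$ are deleted.

In \cite{Kos}, $C_1$ stands for the best constant in the non-uniform Berry--Esseen inequality, and that constant is at least $1$. Indeed, for a single standardized variable $X$ the inequality reads
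$$(1+|x|^3)\,|\P\{X\leq x\}-\Phi(x)|\leq C_1\,\EE|X|^3,$$
with $\Phi$ the standard normal distribution function. Take a standardized Bernoulli variable with parameter $p$ and let $x$ increase to its positive value $\sqrt{(1-p)/p}$. As $p\to0$, both the left side and $\EE|X|^3$ are asymptotic to $p^{-1/2}$. Thus nothing is lost under either reading of $C_1$.

Theorem 2 of \cite{Kos} has $4e^{-b(\delta-\delta_0)^2/(8R^2)}$ with $\delta_0=4R\sqrt{2\pi/b}$ in place of our tail bound. It has to be read with $\delta\geq\delta_0$, as its value at $\delta=0$ is less than $1$. In that range it follows from Theorem \ref{Dev}.

\section{Outline of proof}\label{S3}

We state two lemmas and give the complete deduction of Theorem \ref{Main} from them. The first concerns the Dirichlet kernel $\D_b(\theta):=1+2\sum_{k=1}^b\cos k\theta$. In the second, the sum need not be centered or normalized.

\begin{lemma}\label{Dir}
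$\av{|\D_b|}\leq K_{n,b}$.
\end{lemma}

\begin{lemma}\label{Stein}
Let $X_1,\dots,X_b$ be independent centered random variables with finite third moments, let $s\in\R$, and put $W:=s+\sum_kX_k$ and $v:=\sum_k\EE X_k^2$. Then
$$
\Big|\,\EE|W|-\sqrt{2/\pi}\,\Big|\leq|s|+|v-1|+\frac32\sum_{k=1}^b\EE|X_k|^3 .
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Main}]
For each $\theta$ apply Lemma \ref{Stein} to $W=\lambda(\theta)/(\s\sqrt{2b})$. Here
$$
X_k=\sqrt{\frac2b}\,\frac{\xi_k-a}{\s}\cos k\theta,\qquad
s=\frac{a\,(\D_b(\theta)-1)}{\s\sqrt{2b}},\qquad
v=1+\frac1b\sum_{k=1}^b\cos2k\theta,
$$
and $\sum_k\EE|X_k|^3\leq\sqrt{2/b}\,(\mu_3/\s^3)\,v$ because $|\cos|^3\leq\cos^2$. Multiply by $\s\sqrt2$, average over the points $\theta_r$ and use \eqref{Eigen}:
\begin{equation}\label{Avg}
\left|\frac{\EE\E(\A_{n,b})}{n\sqrt b}-\frac{2\s}{\sqrt\pi}\right|
\leq\frac{|a|}{\sqrt b}\av{|\D_b-1|}+\s\sqrt2\,\av{|v-1|}+\frac{3\mu_3}{\s^2\sqrt b}\av{v}.
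\end{equation}
The frequencies $2,4,\dots,2b$ are distinct and non-zero modulo $n$. Hence orthogonality and Cauchy--Schwarz give
$$
\av{v}=1,\qquad
\av{|v-1|}\leq\frac1b\,\Big\langle\Big|\sum_{k=1}^be^{2ik\theta}\Big|^2\Big\rangle^{1/2}=\frac1{\sqrt b}\,.
$$
Finally, $\av{|\D_b-1|}\leq1+K_{n,b}$ by Lemma \ref{Dir}.
\end{proof}

\section{Dirichlet kernel}\label{S4}

From $x-\sin x\leq x^3/6$ and $\sin x\geq2x/\pi$ we get
\begin{equation}\label{Csc}
\frac1{\sin x}\leq\frac1x+\frac{\pi x}{12}\leq\frac1x+\frac2\pi,\qquad0<x\leq\frac\pi2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{Dir}]
Put $h:=\pi m/(2n)\leq\pi/2$, so that
$$\D_b(\theta_r)=\frac{\sin2hr}{\sin(\pi r/n)},\qquad0<r<n.$$
Split the integers $0\leq r\leq n/2$ into blocks $I_0,\dots,I_b$ of consecutive integers, placing $r$ in $I_j$ when $j\leq mr/n<j+1$.

The block $I_0$ has at most $n/m+1$ elements and $|\D_b|\leq m$, so $\sum_{r\in I_0}|\D_b(\theta_r)|\leq n+m$. On $I_j$ with $j\geq1$ the denominator is at least $\sin(\pi j/m)$. The numerator does not change sign there, so summing a geometric series gives
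$$
\sum_{r\in I_j}|\sin2hr|\leq\Big|\sum_{r\in I_j}e^{2ihr}\Big|\leq\frac1{\sin h}\,.
$$
Applying \eqref{Csc} to both sines,
$$
\sum_{r\in I_j}|\D_b(\theta_r)|\leq\frac1{\sin h\,\sin(\pi j/m)}
\leq\frac{2(n+m)}{\pi^2}\Big(\frac1j+\frac2m\Big).
$$
Now $\sum_{j=1}^b(1/j+2/m)\leq2+\ln b$ and $\D_b(\theta_{n-r})=\D_b(\theta_r)$. Therefore
$$
\av{|\D_b|}\leq\frac2n\,(n+m)\Big(1+\frac2{\pi^2}(2+\ln b)\Big)\leq K_{n,b},
$$
since $8<\pi^2$.
\end{proof}

\section{Stein bound}\label{S5}

\begin{proof}[Proof of Lemma \ref{Stein}]
Let $Z$ be standard normal and $c:=\EE|Z|=\sqrt{2/\pi}$. Define an odd function $f$ by
$$
f(x):=1-\EE e^{-x|Z|}=1-c\int_0^\infty e^{-xu-u^2/2}\,du,\qquad x\geq0 .
$$
We have $f(0)=0$, and for $x>0$
$$f'(x)=\EE\big(|Z|e^{-x|Z|}\big),\qquad f''(x)=-\EE\big(Z^2e^{-x|Z|}\big).$$
So $f\in C^1(\R)$, $|f|\leq1$, $|f'|\leq1$, and $f'$ is $1$-Lipschitz. For $x\geq0$
$$
xf(x)-f'(x)=x-c\int_0^\infty(x+u)\,e^{-xu-u^2/2}\,du=x-c,
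$$
and the left side is even, so it equals $|x|-c$ on all of $\R$. Substituting $W$ and taking expectations,
\begin{multline}\label{Id}
\EE|W|-c=s\,\EE f(W)+(v-1)\,\EE f'(W)\\
+\sum_{k=1}^b\Big(\EE\big(X_kf(W)\big)-\EE X_k^2\;\EE f'(W)\Big).
\end{multline}
The first two terms are at most $|s|$ and $|v-1|$ in absolute value.

For the $k$-th summand let $W_k:=W-X_k$, which is independent of $X_k$. By Taylor's formula $|f(W)-f(W_k)-X_kf'(W_k)|\leq X_k^2/2$. Multiplying by $X_k$ and using $\EE X_k=0$, we find
$$
\Big|\EE\big(X_kf(W)\big)-\EE X_k^2\;\EE f'(W_k)\Big|\leq\frac12\,\EE|X_k|^3 .
$$
Replacing $f'(W_k)$ by $f'(W)$ costs at most $\EE X_k^2\;\EE|X_k|\leq\EE|X_k|^3$. Thus the $k$-th summand in \eqref{Id} is at most $\frac32\EE|X_k|^3$ in absolute value.
\end{proof}

This completes the proof of Theorem \ref{Main}.

\section{Large deviations}\label{S6}

We use Maurey's form of Talagrand's inequality \cite[Thm.~3]{Mau}: if a random vector $\eta\in[0,1]^b$ has independent coordinates and $\varphi:\R^b\to\R$ is convex, then
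\begin{equation}\label{Tau}
\EE e^{Q\varphi(\eta)}\;\EE e^{-\varphi(\eta)}\leq1,\qquad
Q\varphi(x):=\inf_{y\in\R^b}\Big(\varphi(y)+\frac14|x-y|^2\Big).
\end{equation}
The passage from \eqref{Tau} to Lipschitz functions follows \cite[Cor.~2]{Mau}.

\begin{proof}[Proof of Theorem \ref{Dev}]
By \eqref{Eigen}, $\E(\A_{n,b})/(n\sqrt b)=F(\xi)$ for the seminorm
$$F(x):=\frac1{\sqrt b}\,\Big\langle\Big|2\sum_{k=1}^bx_k\cos k\theta\Big|\Big\rangle.$$
The frequencies $\pm1,\dots,\pm b$ are distinct modulo $n$, so Cauchy--Schwarz and orthogonality give $F(x)\leq\sqrt{2/b}\,|x|$. For $t\geq0$ the function $\varphi(x):=tF(Rx)$ is therefore convex and $L$-Lipschitz with $L=tR\sqrt{2/b}$, and $Q\varphi\geq\varphi-L^2$. With $\eta=\xi/R$ and $Y:=F(\xi)-\EE F(\xi)$, inequality \eqref{Tau} yields
$$\EE e^{tY}\,\EE e^{-tY}\leq e^{2t^2R^2/b}.$$
Each factor on the left is at least $1$ by Jensen's inequality, so each obeys this bound separately. Markov's inequality with $t=b\delta/(4R^2)$ finishes the proof.
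\end{proof}

\section{Conclusions and generalizations}\label{S7}

For Bernoulli entries with parameter $0<p<1$, the matrix $\A_{n,b}$ is the adjacency matrix of a random circulant graph. Then $\mu_3/\s^2=p^2+(1-p)^2\leq1$ and $\s\leq\frac12$. By Theorem \ref{Main}, its expected energy differs from $2n\sqrt{bp(1-p)/\pi}$ by at most $n(11+\ln b)$.

In \eqref{Avg} the logarithm enters only through $|a|\av{|\D_b-1|}$. It is absent for centered entries. It is also absent, for any mean, when $n=2b+1$, because then $\D_b(\theta_r)=0$ for $0<r<n$ and $\av{|\D_b|}=1$. In both cases the rate is $O(1/\sqrt b)$.

The estimate passes to Toeplitz matrices by the corner argument of \cite[Thm.~3]{Kos}, which we recall for completeness. The symmetric Toeplitz matrix with first row $(0,\xi_1,\dots,\xi_b,0,\dots,0)$ differs from $\A_{n,b}$ by a matrix of rank at most $2b$ in which $\xi_k$ occurs $2k$ times. By Cauchy--Schwarz, the expected trace norm of this difference is at most $\sqrt{2b}\,\big(b(b+1)\,\EE\xi_1^2\big)^{1/2}$. Hence \eqref{MainEst} holds for the Toeplitz matrix after adding $2(|a|+\s)\,b/n$ to its right side.

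\begin{thebibliography}{99}

\bibitem{AK} H. Alzer, S. Koumandos, On a trigonometric sum of Vinogradov, J. Number Theory 105 (2004), 251--261.

\bibitem{AP} J. Angst, G. Poly, Variations on Salem--Zygmund results for random trigonometric polynomials: application to almost sure nodal asymptotics, Electron. J. Probab. 26 (2021), no. 156; arXiv:1912.09928.

\bibitem{BM} A. Bose, J. Mitra, Limiting spectral distribution of a special circulant, Statist. Probab. Lett. 60 (2002), 111--120.

\bibitem{Gol} L. Goldstein, $L^1$ bounds in normal approximation, Ann. Probab. 35 (2007), 1888--1930.

\bibitem{Gri} A. L. Grigoryan, Discrete Lebesgue constants, Math. Notes 34 (1983), 923--928.

\bibitem{Karg} V. Kargin, Spectrum of random Toeplitz matrices with band structure, Electron. Commun. Probab. 14 (2009), 412--423.

\bibitem{Kos} S. Koshkin, The asymptotic trace norm of random circulants and the graph energy, arXiv:1610.02449 (2016).

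\bibitem{LSG} X. Li, Y. Shi, I. Gutman, Graph Energy, Springer, New York, 2012.

\bibitem{Mau} B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991), 188--197; arXiv:math/9201216.

\bibitem{Nik} V. Nikiforov, The energy of graphs and matrices, J. Math. Anal. Appl. 326 (2007), 1472--1475.

\bibitem{Ross} N. Ross, Fundamentals of Stein's method, Probab. Surv. 8 (2011), 210--293.

\bibitem{St} C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol. II, 1972, 583--602.

\bibitem{Yu} L. Yu, A sharp small-coefficient variant of Khintchine's inequality and the sharp $\pi/2$ theorem, arXiv:2608.29703 (2026).

\bibitem{Zyg} A. Zygmund, Trigonometric Series, vol. I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
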